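# The Error of Model Averaging Is the Exponent of Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging local solutions is exact when the nodes hold identical data, when they use disjoint features, or when one node holds everything. We ask how many communication rounds are needed when averaging is only approximately exact. Let $\bar\eta\in[0,1]$ be the error with which averaged local proximal steps reproduce the centralized proximal step, averaged over step sizes on a logarithmic scale. For quadratic losses with condition number $\kappa$, the optimal number of rounds is $\kappa^{\bar\eta/2}\log(1/\epsilon)$, up to a power of $\log\kappa$. The upper bound is attained by a method that sweeps through the proximal parameters and needs no estimate of $\bar\eta$. The lower bound holds for all randomized black-box methods. For general smooth, strongly convex losses, we prove that the exponent of $\kappa$ also tends to zero with the averaging error.

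## 1 Introduction

We consider the problem
$$\min_{w\in\mathbb R^d}P(w),\qquad P(w)=\sum_{k=1}^K F_k(w),\tag{1}$$
where $F_k$ is the part of the empirical risk stored on node $k$. Local computation is free, and we count rounds of communication.

### 1.1 Motivation

Konečný's thesis [1, Section 6.3.1] lists four properties that a federated method should have. It should (A) remain at the optimum if started there. It should also finish in $O(1)$ rounds when (B) one node holds all the data, (C) the nodes use disjoint features, or (D) the nodes hold identical data.

The usual similarity measures are small near (D) and can be as large as possible in (B) and (C). What the three cases share is that a suitably weighted average of local proximal steps equals the centralized proximal step. This suggests a question.

*If averaging reproduces the centralized step with an error of, say, ten percent, what is the round complexity?*

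One might expect a constant-factor saving over the $\sqrt\kappa$ rounds of accelerated gradient descent. For quadratics, the answer is $\kappa^{0.05}$, up to logarithms.

### 1.2 Brief literature review

Arjevani and Shamir [2] showed that span methods need $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds on arbitrary data, even with exact local solves. If the local Hessians differ by $\delta$ and $\lambda$ is the strong convexity parameter, their bound becomes $\Omega(\sqrt{\delta/\lambda}\log(1/\epsilon))$. This rate is attained by successors of DANE [3], see [4, 5, 6]. With $m$ IID examples per node, $\tilde O(1+\sqrt{\kappa/m})$ rounds suffice [7]. One can also precondition with a single representative node [8]. By contrast, a bound on the local gradients at the optimum does not help [9].

The averaged proximal step underlies FedProx [10] and personalization by Moreau envelopes [11]. Its error has been studied as a bias to be bounded or removed [12, 13], and as the price of better conditioning [14]. We are not aware of earlier work that identifies this error with the exponent of the round complexity.

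Our method is a multigrid V-cycle with non-inherited forms [15], in which proximal parameters replace grids. Cycling through such parameters goes back to alternating direction methods [16]. The lower bound combines the split Nesterov chain of [2, 17] with a rank-one perturbation whose spectral shift, in Krein's sense, is constant on average. The span assumption is removed by a random rotation, following [18, 19].

### 1.3 Outline

Section 2 defines the averaging error and the method, and Section 3 summarizes the results. Sections 4 and 5 give the upper and lower bounds for quadratics. Section 6 treats general losses.

## 2 The Averaging Error and the Algorithm

**Assumption 1.** The weights $D_1,\dots,D_K$ are nonnegative diagonal matrices with $\sum_kD_k=I$. Each $F_k$ depends only on the coordinates where $D_k$ is positive.

Local inverses and minimizations are taken over those coordinates. Besides $D_k=I/K$, an important choice is
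$$(D_k)_{jj}=n_k^j/n^j,\tag{2}$$
the fraction of the examples containing feature $j$ that reside on node $k$. The FSVRG method of [1] is built from the same counts. An L2 regularizer is divided among the nodes as $\frac\lambda2w^TD_kw$.

Until Section 6 we also make the following assumption.

**Assumption 2.** We have $F_k(w)=\frac12w^TH_kw-b_k^Tw$, where $H_k\succeq\lambda D_k$ and $H=\sum_kH_k\preceq LI$. The condition number is $\kappa=L/\lambda\ge e$.

### 2.1 The averaging error

For $t>0$ let
$$R_t=t(H+tI)^{-1},\qquad \bar R_t=\sum_k tD_k(H_k+tD_k)^{-1}D_k .$$
The first matrix is the centralized proximal map. The second can be applied in one round, since $\bar R_tx=\sum_kD_ky_k$, where $y_k$ minimizes $y^TH_ky+t\|y-x\|_{D_k}^2$.

**Definition 3.** The *averaging error* at scale $t$ and its mean are
$$\eta(t)=\|\bar R_t-R_t\|,\qquad \bar\eta=\frac1{\ln\kappa}\int_\lambda^L\eta(t)\,\frac{dt}t .$$

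Put $G_t=t(I-R_t)$ and $A_t=t(I-\bar R_t)$. Then
$$x^TG_tx=\min_y\big\{y^THy+t\|y-x\|^2\big\},\qquad x^TA_tx=\min_{y_1,\dots,y_K}\sum_k\big\{y_k^TH_ky_k+t\|y_k-x\|^2_{D_k}\big\}.\tag{3}$$
Thus $\eta(t)$ is also the largest gain from letting every node use its own model, in units of $t\|x\|^2$. The thesis suggests informally that the gain from personalization measures heterogeneity [1, Section 6.4.1]. Definition 3 is one way to make this precise.

### 2.2 The proximal sweep

Set
$$J=\lceil\ln^2\kappa\rceil,\qquad\theta=\frac{\ln\kappa}{J},\qquad q=e^\theta,\qquad t_l=\lambda q^l,\qquad h_l=\frac1{t_l}-\frac1{t_{l+1}}.\tag{4}$$
Then $t_0=\lambda$, $t_J=L$, $\theta\le1/\ln\kappa\le1$ and $J\theta^2\le1$. The basic operation is the damped averaging step
$$S_l=I-h_lA_{t_l}=q^{-1}I+(1-q^{-1})\bar R_{t_l}.$$

**Algorithm 1 (Sweep).** Input: $r\in\mathbb R^d$.

1. Set $r_J=r$. For $l=J-1,\dots,0$, compute $r_l=S_lr_{l+1}$.
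2. Set $x_0=(2/\lambda)r_0$. For $l=0,\dots,J-1$, compute $x_{l+1}=S_lx_l+2h_lr_{l+1}$.
3. Return $Zr:=x_J$.

**Algorithm 2.** Input: $w^0\in\mathbb R^d$.

1. Minimize $P$ along the weighted DANE direction $-\sum_kD_kH_k^{-1}D_k\nabla P(w^0)$.
2. From the resulting point, run conjugate gradients on the server with preconditioner $Z$.

The method stops if the gradient vanishes. Its first step takes three rounds, and a sweep takes $2J$ rounds. In every round the server broadcasts one vector and needs only the sum of the replies. The nodes keep no state.

## 3 Summary of Results

1. **Upper bound.** Algorithm 2 needs $O(\kappa^{\bar\eta/2}\ln^{5/2}\kappa\,\ln(2/\epsilon))$ rounds, for any number of nodes and any dimension (Theorem 6).
2. **Lower bound.** The exponent is optimal for every value of the averaging error and every $K\ge2$ (Theorem 8).
3. **Special cases.** The method has properties (A)–(D). It recovers the known similarity rates up to logarithms, without being told the similarity (Proposition 7).
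4. **General losses.** If the averaging error is at most $\eta$ at all scales and all centers, the exponent is $O(1/\log(1/\eta))$ as $\eta\to0$ (Theorem 9).

## 4 Complexity Analysis: Quadratic Loss

We first collect some elementary facts.

**Lemma 4.**

(i) $0\preceq A_t\preceq G_t\preceq tI$ and $G_t\preceq H$. In particular, $\bar R_t\succeq R_t$ and $\eta(t)\le1$.

(ii) $A_t$ is nondecreasing in $t$. Moreover, $A_\lambda\succeq\frac\lambda2I$ and $H\preceq2G_L$.

(iii) The derivatives of $R_t$ and $\bar R_t$ with respect to $\ln t$ lie between $0$ and $\frac14I$. Hence $\eta$ is $\frac14$-Lipschitz in $\ln t$.

*Proof.* For (i), restrict (3) to $y_1=\dots=y_K$, and then take $y=0$ or $y=x$. The first two claims of (ii) follow from (3) and $H_k\succeq\lambda D_k$. The third follows from $G_L=LH(H+LI)^{-1}$.

For (iii), write
$$\bar R_t=\sum_kD_k^{1/2}\,t\big(D_k^{-1/2}H_kD_k^{-1/2}+tI\big)^{-1}D_k^{1/2},$$
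and use $t\frac{d}{dt}\frac t{a+t}=\frac{at}{(a+t)^2}\in[0,\frac14]$ for $a\ge0$. ∎

The next lemma explains why an additive error becomes an exponent. Passing from one scale to the next increases the true energy by a factor controlled by $\eta$.

**Lemma 5.** Let $0<s<t$, $h=1/s-1/t$ and $S=I-hA_s$. Then
$$SG_tS\preceq\big(1+(t/s-1)\,\eta(s)\big)G_s .$$

*Proof.* Since $G_s^{-1}=H^{-1}+I/s=G_t^{-1}+hI$, we have
$$x^TG_sx=\min_y\big\{y^TG_ty+\|y-x\|^2/h\big\},$$
with minimizer $y^*=x-hG_sx$. The function in braces is a quadratic with matrix
$$G_t+I/h\preceq(t+1/h)I=\frac t{sh}I.$$

Let $\Delta=G_s-A_s$. Evaluating this quadratic at $y=Sx=y^*+h\Delta x$ and dropping the term $\|y-x\|^2/h$ gives
$$(Sx)^TG_t(Sx)\le x^TG_sx+\frac{th}s\|\Delta x\|^2 .$$
By Lemma 4, $0\preceq\Delta\preceq G_s$. Also $\|\Delta\|=s\eta(s)$, so
$$\Delta^2\preceq s\eta(s)\Delta\preceq s\eta(s)G_s.$$
The claim follows because $th=t/s-1$. ∎

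**Theorem 6.** Under Assumptions 1 and 2, the matrix $Z$ is symmetric and
$$H^{-1}\preceq Z\preceq40\,\kappa^{\bar\eta}\ln\kappa\;H^{-1}.\tag{5}$$
Consequently, for $0<\epsilon<1$, Algorithm 2 finds $w$ with $P(w)-P^*\le\epsilon(P(w^0)-P^*)$ in
$$O\big(\kappa^{\bar\eta/2}\ln^{5/2}\kappa\,\ln(2/\epsilon)\big)$$
rounds.

*Proof.* In Algorithm 1 we have $x_l=Z_lr_l$, where
$$Z_0=\frac2\lambda I,\qquad Z_{l+1}=S_lZ_lS_l+2h_lI,\qquad Z=Z_J.$$

**Step 1.** We show that $Z_l\succeq A_{t_l}^{-1}$. For $l=0$ this is Lemma 4(ii). Inductively,
$$Z_{l+1}\succeq S_lA_{t_l}^{-1}S_l+2h_lI=A_{t_l}^{-1}+h_l^2A_{t_l}\succeq A_{t_{l+1}}^{-1}.$$
Since $A_L\preceq H$, the left inequality in (5) follows.

**Step 2.** Let $\Gamma=\prod_{l=0}^{J-1}(1+(q-1)\eta(t_l))$. Lemma 4(iii) gives
$$\theta\,\eta(t_l)\le\int_{t_l}^{t_{l+1}}\eta(t)\frac{dt}t+\frac{\theta^2}8 .$$
Using $q-1\le\theta+\theta^2$ and $\eta\le1$, we obtain
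$$\ln\Gamma\le\bar\eta\ln\kappa+\tfrac98J\theta^2\le\bar\eta\ln\kappa+\tfrac98 .$$

**Step 3.** Put $T_l=S_{J-1}\cdots S_l$ and $T_J=I$. By Lemmas 4 and 5,
$$T_l^THT_l\preceq2T_l^TG_LT_l\preceq2\Gamma G_{t_l}\preceq2\Gamma t_lI .$$
Unrolling the recursion gives
$$Z=\frac2\lambda T_0T_0^T+\sum_{l=1}^J2h_{l-1}T_lT_l^T .$$
Since $h_{l-1}t_l=q-1$,
$$\|H^{1/2}ZH^{1/2}\|\le4\Gamma\big(1+J(q-1)\big)\le4\Gamma(2+\ln\kappa)\le40\,\kappa^{\bar\eta}\ln\kappa .$$
This proves (5).

**Step 4.** If $H^{-1}\preceq Z\preceq cH^{-1}$, then $j$ iterations of preconditioned conjugate gradients multiply the objective gap by at most $4e^{-4j/\sqrt c}$ [20]. Each iteration costs $2J+1$ rounds. The initial line search does not increase $P$. ∎

### 4.1 Special cases

**Proposition 7.**

(a) In cases (B), (C) and (D), with weights (2), we have $\eta\equiv0$, and the first step of Algorithm 2 solves (1).

(b) If $e^{-a}H_k\preceq H_k'\preceq e^aH_k$ for all $k$, the two averaging errors satisfy $|\eta'(t)-\eta(t)|\le a/2$.

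(c) Let $D_k=I/K$ and $V=\frac1K\sum_k(KH_k-H)^2$. If $V\preceq\delta^2I+\delta H$ for some $\delta\ge\lambda$, then $\kappa^{\bar\eta}\le3\delta/\lambda$.

(d) Let $D_k=I/K$, and let $\mathbb R^d$ split into orthogonal topic subspaces that are unknown to the method. Suppose that
$$KH_k=\lambda I+\bigoplus_j\sigma_{kj}\Sigma_j,\qquad\sigma_{kj}\in\{0,1\},\quad\Sigma_j\succeq0 .$$
If each topic is missing from at most a fraction $f$ of the nodes, then $\eta(t)\le f$.

*Proof.* (a) In all three cases $H_k=D_kH=HD_k$. Hence $\sum_kD_k(H_k+tD_k)^{-1}D_k=(H+tI)^{-1}$ for every $t\ge0$.

(b) We have $R_{te^{-a}}\preceq R_t'\preceq R_{te^a}$, and likewise for $\bar R_t'$. By Lemma 4(iii), each of the two matrices changes by at most $a/4$ in norm.

(c) Let $X=H+tI$ and $E_k=KH_k-H$, so that $\sum_kE_k=0$. Average the identity
$$(X+E_k)^{-1}=X^{-1}-X^{-1}E_kX^{-1}+X^{-1}E_k(X+E_k)^{-1}E_kX^{-1}$$
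over $k$, and use $X+E_k\succeq tI$. This gives $\bar R_t-R_t\preceq X^{-1}VX^{-1}$, so $\eta(t)\le\delta^2/t^2+\delta/(4t)$. Applying this bound for $t\ge\delta$, and $\eta\le1$ otherwise, yields $\bar\eta\ln\kappa\le\ln(\delta/\lambda)+\frac34$.

(d) On topic $j$ we have $\bar R_t\preceq fI+t(\Sigma_j+(\lambda+t)I)^{-1}\preceq fI+R_t$. ∎

Part (c) recovers the rate $\sqrt{\delta/\lambda}$ under Hessian similarity. It also recovers $1+\sqrt{\kappa/m}$ for ridge regression in the limit of many nodes, each holding $m$ IID examples of squared norm at most $L$. In that limit $V\preceq(L/m)H$.

Parts (b) and (d) describe users with different interests and imperfectly sampled covariances. For such data, Theorem 6 gives the exponent $f/2+a/4$.

For comparison, suppose that some $\Sigma_j$ has eigenvalues $0$ and $L-\lambda$ and is missing from exactly a fraction $f$ of the nodes. The Hessian dissimilarity is then of order $L$, so the similarity bounds have exponent $1/2$. Comparing the two eigendirections shows that DANE's preconditioned matrix $\bar R_tH$ has condition number at least $f(1-f)(\kappa-1)$ for every fixed $t$.

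## 5 Lower Bound

In a *black-box method*, node $k$ knows $b_k$ and accesses $H_k$ through queries $(\phi,x)\mapsto\phi(H_k)x$, where the scalar function $\phi$ and the vector $x$ are arbitrary. This includes gradients and exact local solves. Queries, messages and the output may be any measurable functions of the available information and of random bits.

Messages have unlimited size. The total number of queries is bounded by an arbitrary number $M$ that does not depend on the dimension. A method with $T$ rounds has $T+1$ phases of local computation.

**Theorem 8.** Let $K\ge2$, $\kappa\ge e$, $0<\eta\le1$ and $0<\epsilon<1/3$. Consider all instances satisfying Assumption 2 with $D_k=I/K$ and $\sup_t\eta(t)\le\eta$. Suppose that on each of them a $T$-round black-box method returns, with probability at least $1/2$, a point with $P(w)-P^*\le\epsilon(P(0)-P^*)$. Then
$$T+1\ge\frac14\Big(\frac78\kappa^{\eta/2}-1\Big)\ln\frac1{3\epsilon}.$$

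*Proof.* **Step 1: a rank-one perturbation that is small at every scale.** Use the grid (4), and put $\beta=\eta/(1+\theta/4)\in(0,1)$. Define
$$m(t)=\prod_{l=0}^{J-1}\frac{t+q^\beta t_l}{t+t_l}=1+\sum_{l=0}^{J-1}\frac{c_l}{t+t_l}.$$
The residues
$$c_l=(q^\beta-1)t_l\prod_{j\ne l}\frac{q^\beta t_j-t_l}{t_j-t_l}$$
are positive, because $t_j<q^\beta t_j<t_{j+1}$.

Let $C=\operatorname{Diag}(t_0,\dots,t_{J-1})$ and $v=(\sqrt{c_l})_l$. Then $m(t)=1+v^T(C+tI)^{-1}v$. By the matrix determinant lemma, $C+vv^T$ has eigenvalues $q^\beta t_l\le L$.

Let $\psi(u)=e^u/(1+e^u)^2$. The Sherman–Morrison formula gives
$$t\big\|(C+tI)^{-1}-(C+vv^T+tI)^{-1}\big\|=-\frac{t\,m'(t)}{m(t)}=\int_0^{\beta\theta}\sum_l\psi\Big(\ln\frac{t_l}t+u\Big)du .$$
The function $\psi$ is unimodal, with integral $1$ and maximum $1/4$. Its sum over a grid of spacing $\theta$ is therefore at most $1/\theta+1/4$. Hence, for all $t>0$,
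$$t\big\|(C+tI)^{-1}-(C+vv^T+tI)^{-1}\big\|\le\beta(1+\theta/4)=\eta.\tag{6}$$
On the other hand, $\beta\ge\eta-\theta/4$ and $\theta\ln\kappa\le1$, so
$$Q:=m(0)=\kappa^\beta\ge e^{-1/4}\kappa^\eta.\tag{7}$$

**Step 2: the instance.** Put
$$\rho=\frac{\sqrt Q-1}{\sqrt Q+1},\qquad\mu=\frac1{Q-1}=\frac{(1-\rho)^2}{4\rho},$$
and choose $N\ge2$ with $\rho^{2N}\le\epsilon$. The variable $w$ consists of blocks $w_1,\dots,w_N\in\mathbb R^J$. With $u_i=v^Tw_i$, define
$$P(w)=\frac12\sum_{i=1}^Nw_i^TCw_i+\frac12u^T\Lambda u-\frac{\mu\,u_1}{1-\rho},$$
where
$$u^T\Lambda u=\frac14\sum_{i<N}(u_i-u_{i+1})^2+\frac{1-\rho}4u_N^2 .$$

Every node receives a $1/K$ share of the terms $w_i^TCw_i$. Node 1 also receives the links $(u_i-u_{i+1})^2$ with $i$ odd. Node 2 receives all the remaining terms.

We have $H_k\succeq\frac1K I_N\otimes C\succeq\lambda D_k$. Since $0\preceq\Lambda\preceq I$, we also have $H\preceq I_N\otimes(C+vv^T)\preceq LI$. It follows that
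$$0\preceq\bar R_t-R_t\preceq I_N\otimes t\big[(C+tI)^{-1}-(C+vv^T+tI)^{-1}\big].$$
By (6), $\eta(t)\le\eta$ for every $t$.

**Step 3: many blocks are needed.** We have $v^TC^{-1}v=1/\mu$, so the minimum of $w_i^TCw_i$ for given $u_i$ is $\mu u_i^2$. Minimizing $P$ for given $u$ therefore leaves
$$\frac12u^T(\Lambda+\mu I)u-\frac{\mu\,u_1}{1-\rho}.$$
Substitution in the optimality conditions shows that the minimizer is $u_i^*=\rho^{i-1}$. Thus $P(0)-P^*=\frac{\mu}{2(1-\rho)}$.

Let $\mathcal E_j$ be the span of the first $j$ blocks. For $w\in\mathcal E_j$ and $j\le N$, strong convexity in $u$ gives
$$\frac{P(w)-P^*}{P(0)-P^*}\ge(1-\rho)\sum_{i=j+1}^N\rho^{2(i-1)}\ge\frac{\rho^{2j}-\rho^{2N}}2.\tag{8}$$

The space $\mathcal E_j$ is invariant under $H_1$ for even $j$, under $H_2$ for odd $j$, and under the other $H_k$ for all $j$. A span method therefore gains at most one block per phase. The next step extends this to every black-box method.

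**Step 4: removing the span assumption.** Let $d_0=NJ$. Replace $w$ by a matrix $W\in\mathbb R^{d_0\times p}$, with local Hessians $W\mapsto H_kW$ and linear terms $b_ke_1^T$. Present the problem in coordinates rotated by a uniformly random orthogonal map $U$ of $\mathbb R^{d_0p}$. Neither $\lambda$, $L$ nor $\eta(t)$ changes.

We simulate the method while disclosing a subspace
$$\mathcal V=\mathcal E_j\otimes e_1+\mathbb R^{d_0}\otimes\mathcal W,\qquad\mathcal W\subseteq\mathbb R^p,$$
together with the restriction of $U$ to $\mathcal V$. Initially $j=0$ and $\mathcal W=\{0\}$.

Nodes do not interact within a phase, so we may run them in any order. We first run those whose Hessian preserves $\mathcal E_j$, then increase $j$ by one, and then run the remaining node. For each query $x$, we add to $\mathcal W$ the rows of the component of $U^Tx$ orthogonal to $\mathcal V$. Afterwards $U^Tx\in\mathcal V$, and $\mathcal V$ is invariant under the queried Hessian. The answer is thus determined by the disclosed information. We treat the output as one more query.

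Given the disclosed information, $U$ is uniform among the orthogonal maps with the disclosed restriction. Each new component can therefore be generated as a multiple of $X-\Pi_{\mathcal V}X$, where $X$ is a fresh standard Gaussian matrix. Write $\Pi_{\mathcal V}X=ce_1^T+Y$, with the rows of $Y$ in $\mathcal W$. Then $\mathcal W$ is always contained in the span of the rows of at most $M+1$ matrices of the form $X-ce_1^T$.

We claim that $\|\Pi_{\mathcal W}e_1\|\to0$ in probability as $p\to\infty$, and prove it by induction over the queries. The dimension of $\mathcal V$ is bounded independently of $p$, so $\|\Pi_{\mathcal V}X\|_F$ is bounded in probability. By the induction hypothesis, so is
$$\|c\|\le\|\Pi_{\mathcal V}X\|_F\,\big(1-\|\Pi_{\mathcal W}e_1\|^2\big)^{-1/2}.$$
After division by $\sqrt p$, the rows of all the matrices $X-ce_1^T$ are consequently asymptotically orthonormal and orthogonal to $e_1$. This proves the claim.

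In unrotated coordinates, the output is $W=we_1^T+Y$, where $w\in\mathcal E_{T+1}$ and the rows of $Y$ lie in $\mathcal W$. Multiply $W-w^*e_1^T$ on the right by the unit vector along $e_1-\Pi_{\mathcal W}e_1$. This shows that the objective gap of $W$ is at least
$$\big(1-\|\Pi_{\mathcal W}e_1\|^2\big)\big(P(w)-P^*\big).$$

**Step 5: conclusion.** Suppose that $\rho^{2(T+1)}>3\epsilon$. Then $T+1<N$, and the right-hand side of (8) with $j=T+1$ exceeds $\epsilon$. For large $p$, the method therefore fails with probability greater than $1/2$ for some fixed $U$, a contradiction.

Hence $\rho^{2(T+1)}\le3\epsilon$. The theorem follows from (7) and $\ln(1/\rho)\le2/(\sqrt Q-1)$. ∎

Since $\bar\eta\le\sup_t\eta(t)$, Theorems 6 and 8 match up to logarithmic factors, whether we bound the mean averaging error or its maximum.

## 6 Complexity Analysis: General Loss

We keep Assumption 1, but now let the $F_k$ be arbitrary differentiable convex functions such that $P$ is $L$-smooth and $\lambda$-strongly convex. For a center $z$, put
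$$f_k^z(y)=F_k(z+y)-F_k(z)-\langle\nabla F_k(z),y\rangle.$$
In analogy with (3), define
$$g_t^z(x)=\min_y\Big\{\sum_kf_k^z(y)+\frac t2\|y-x\|^2\Big\},\qquad a_t^z(x)=\sum_k\min_{y}\Big\{f_k^z(y)+\frac t2\|y-x\|^2_{D_k}\Big\}.$$
Both functions are convex, $t$-smooth and minimized at zero, and $a_t^z\le g_t^z$. A gradient of $a_t^z$ costs one round.

We say that the averaging error is at most $\eta$ if
$$g_t^z(x)-a_t^z(x)\le\frac{\eta t}2\|x\|^2\qquad\text{for all }z,\ x\text{ and }t\ge\lambda.\tag{9}$$
For quadratics this means $\sup_{t\ge\lambda}\eta(t)\le\eta$. In cases (B), (C) and (D), it holds with $\eta=0$ for every such loss.

**Theorem 9.** Let $\tau\ge2$, and suppose that (9) holds with $\eta\le(4\tau)^{-4}$. Then the objective gap can be reduced by a factor $\epsilon\in(0,1)$ in
$$O\big(\sqrt\tau\,\ln\tau\;\kappa^{1/\log_2\tau}\ln(2\kappa/\epsilon)\big)$$
rounds.

*Proof.* Let $\gamma=(4\tau)^{-2}$ and $\Phi_s(z)=z+\nabla P(z)/s$. For each $s=\lambda\tau^l$ we construct a routine that, given $z$ and $x$, returns $z'$ with
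$$\|\Phi_s(z')-x\|\le\gamma\|\Phi_s(z)-x\|.\tag{10}$$
If $s\ge L/\gamma$, take $z'=x-\nabla P(z)/s$. Then $\|z'-z\|=\|\Phi_s(z)-x\|$, and (10) follows from smoothness.

Otherwise let $t=\tau s$ and $h=1/s-1/t$, and abbreviate $g=g_t^z$ and $a=a_t^z$. We need two facts.

First, $g-a$ is nonnegative and satisfies the quadratic upper bound with constant $t$. Hence $\|\nabla(g-a)\|^2\le2t(g-a)$, and (9) gives
$$\|\nabla g(\xi)-\nabla a(\xi)\|\le t\gamma\|\xi\|.\tag{11}$$

Second, if $\xi'=\Phi_t(z')-\Phi_t(z)$, the minimum defining $g(\xi')$ is attained at $z'-z$. Therefore $\nabla g(\xi')=\nabla P(z')-\nabla P(z)$, and
$$\Phi_s(z')-\Phi_s(z)=\xi'+h\nabla g(\xi').\tag{12}$$
The right-hand side is $\tau$-Lipschitz in $\xi'$.

Now let $r=x-\Phi_s(z)$, and let $\hat\xi$ solve $\hat\xi+h\nabla a(\hat\xi)=r$. This is the optimality condition of a $1$-strongly convex, $\tau$-smooth problem, and $\|\hat\xi\|\le\|r\|$. Accelerated gradient descent [17] finds $\xi$ with $\|\xi-\hat\xi\|\le\gamma\|r\|$ in $O(\sqrt\tau\ln\tau)$ rounds.

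Call the routine for scale $t$ with inputs $z$ and $\Phi_t(z)+\xi$. Its output $z'$ satisfies $\|\xi'-\xi\|\le\gamma\|\xi\|\le2\gamma\|r\|$. By (11) and (12),
$$\|\Phi_s(z')-x\|\le\tau\|\xi'-\hat\xi\|+h\|\nabla g(\hat\xi)-\nabla a(\hat\xi)\|\le4\tau\gamma\|r\|=\sqrt\gamma\,\|r\|.$$
Repeating this step once, with center $z'$, gives (10).

The recursion makes two calls per level and has depth at most $\log_\tau\kappa+7$. A call at scale $\lambda$ therefore costs $O(\sqrt\tau\ln\tau\;\kappa^{1/\log_2\tau})$ rounds.

Finally, apply (10) with $s=\lambda$ and $x=z$. We obtain
$$\|\nabla P(z')+\lambda(z'-z)\|\le\gamma\|\nabla P(z)\|.$$
Strong convexity then gives $2\lambda\|z'-z\|\le(1+\gamma)\|\nabla P(z)\|$, so
$$\|\nabla P(z')\|\le\tfrac{1+3\gamma}2\|\nabla P(z)\|\le\tfrac23\|\nabla P(z)\|.$$
Thus $O(\ln(2\kappa/\epsilon))$ calls suffice. ∎

## 7 Conclusion

For federated least squares, the worst-case exponent of the condition number is exactly half the averaging error. It moves linearly from $0$, in the test cases of [1], to $1/2$ for arbitrary data. Particular instances can be easier, for example when one node alone provides a good preconditioner.

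Our upper bounds assume exact local solves. For general convex losses, we have only placed the exponent between $\eta/2$ and $O(1/\log(1/\eta))$, and we leave its exact value open.
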